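# Set containment laws for quasiconjugates and polars

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the containments that hold identically between sets built by intersection, hull and conjugation. For $R$-quasiconjugation and for polar cones, the containments valid in all finite dimensions are exactly the laws of ortholattices, and they can be recognized in polynomial time. Moreover, every nontrivial countable ortholattice embeds in the lattice of closed convex cones of $\ell^2$. For polarity of convex bodies, and for $H$-quasiconjugation up to closure, the analogous statement is false. Some containments hold in all dimensions without following from the De Morgan and Kleene laws, and recognizing the valid ones is coNP-hard. For convex bodies this problem lies in PSPACE. Finally, solvability of finite systems of containments and non-containments is undecidable for closed convex sets containing the origin in any Hilbert space of dimension at least four. It is also undecidable for $H$-evenly convex sets and for closed convex cones in each $\mathbb R^n$, $n\ge4$.

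**Keywords** Set containment · Quasiconjugate function · Polarity · Ortholattice · Undecidability

## 1 Introduction

Prior knowledge in data classification is often stated by saying that one set lies inside another. A dual characterization turns this statement into something that can be checked. Mangasarian [14] gave such characterizations for polyhedral and differentiable convex data. Jeyakumar [11] treated infinitely many convex constraints, and Goberna, Jeyakumar and Dinh [6] admitted strict inequalities. For quasiconvex constraints, Suzuki and Kuroiwa [20] used the $H$-quasiconjugate and the $R$-quasiconjugate of Thach [21, 22]. At the level of sets, their characterizations rest on two rules: conjugation reverses containment, and it turns an intersection into the hull of a union.

One would like to know whether such rules make up the whole calculus. Without conjugation, much is known. Bergman [3] studied the identities of lattices of convex sets in fixed dimension. Wehrung and Semenova [23] embedded every lattice in the lattice of convex subsets of a vector space. Basu et al. [2] studied smallest solutions of systems of inclusions between convex sets. With conjugation, Özçep, Leemhuis and Wolter [16] proposed convex cones as a semantics for knowledge bases with negation, and in [13] they considered an additional rule with premises for cones in $\mathbb R^n$. For closed subspaces of Hilbert spaces, deduction from premises is undecidable, by a theorem of Fritz [5].

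In this paper we show that the two quasiconjugates, whose definitions differ only in a sign, have very different calculi.

For $R$-quasiconjugation and for cones, the ortholattice axioms prove every containment that holds in all finite dimensions (Theorem 1). For cones in $\ell^2$ they remain complete in the presence of arbitrary finite sets of premises, because every nontrivial countable ortholattice is an ortholattice of closed convex cones (Theorem 2).

For polarity, and for $H$-quasiconjugation up to closure, the corresponding axioms are incomplete. We construct further laws from sets of quartets that no tree can display, and deduce that recognizing the laws is coNP-hard (Theorem 4 and Corollary 2). For convex bodies the laws are still decidable (Theorem 3). Once premises and non-containments are admitted, decidability is lost for closed convex sets in dimension at least four, and for $H$-evenly convex sets and cones in each fixed finite dimension at least four (Theorem 5).

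## 2 Notation and preliminaries

Throughout, $E$ is a real Hilbert space with closed unit ball $\mathbb B$. We write co and cl for the convex hull and the closure, and $L(f,\diamond,\beta)=\{x\mid f(x)\diamond\beta\}$.

Let $\perp$ be a symmetric relation on a set $\Omega$, and put $S^\perp=\{y\mid y\perp x\text{ for all }x\in S\}$. The sets $S^\perp$ form a lattice $\mathcal L(\Omega,\perp)$ with
$$A\wedge B=A\cap B,\qquad A\vee B=(A\cup B)^{\perp\perp},$$
and $A'=A^\perp$ is an order-reversing involution; see [1, 7]. We use four relations on $E$.

| $x\perp y$ means | $S^\perp$ | Lattice | Members |
|---|---|---|---|
| $\langle x,y\rangle<-1$ | $S^R$ | $\mathcal R(E)$ | $R$-evenly convex sets |
| $\langle x,y\rangle\le0$ | $S^-$ | $\mathcal C(E)$ | closed convex cones |
| $\langle x,y\rangle<1$ | $S^H$ | $\mathcal H(E)$ | nonempty $H$-evenly convex sets |
| $\langle x,y\rangle\le1$ | $S^\circ$ | $\mathcal P(E)$ | closed convex sets containing $0$ |

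For $v\ne0$, the quasiconjugates are $f^H(v)=-\inf\{f(x)\mid\langle v,x\rangle\ge1\}$ and $f^R(v)=-\inf\{f(x)\mid\langle v,x\rangle\ge-1\}$. Away from the origin, Theorems 4 and 8 of [20] state that
$$L(f^H,\le,-\beta)=L(f,<,\beta)^H,\qquad L(f^R,\le,-\beta)=L(f,<,\beta)^R .$$
Thus $\mathcal H$ and $\mathcal R$ describe how quasiconjugation acts on level sets.

The join is the $H$-evenly convex hull of the union in $\mathcal H(E)$, and the closed convex hull of the union in $\mathcal P(E)$. On closed convex cones, the operations of $\mathcal C(E)$, $\mathcal H(E)$ and $\mathcal P(E)$ agree. A *convex body* is a compact convex subset of $\mathbb R^n$ with $0$ in its interior. Convex bodies are closed under the operations of $\mathcal P(\mathbb R^n)$, and their join is the convex hull of the union.

**Definition 1** An *involution lattice* is a lattice with an order-reversing involution $'$. It is an *ortholattice* if
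$$a\wedge a'\le b\quad\text{for all }a,b.\tag{O}$$
It satisfies the *Kleene law* (see [12]) if
$$a\wedge a'\le b\vee b'\quad\text{for all }a,b.\tag{K}$$

Every point of $A\cap A^\perp$ is orthogonal to itself. Hence $\mathcal L(\Omega,\perp)$ satisfies (O) if self-orthogonal points are orthogonal to all points. It satisfies (K) if self-orthogonal points are orthogonal to each other. So $\mathcal R(E)$ and $\mathcal C(E)$ are ortholattices, while $\mathcal H(E)$ and $\mathcal P(E)$ satisfy (K).

**Definition 2** A *term* is built from variables by $\wedge$, $\vee$ and $'$. A *containment* $s\le t$ between terms *holds* in a lattice if it is true for all values of the variables. Its *length* is the number of occurrences of variables. A *system* is a finite set of conditions $s\le t$ and $s\not\le t$, in which the least element $0$ may also occur.

By the De Morgan laws, each term has a *normal form* in which $'$ is applied only to variables. The leaves of its syntax tree have the form $p$ or $p'$. We allow meets and joins of several arguments.

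**Definition 3** A *witness* against $s\le t$ in $(\Omega,\perp)$ attaches points to some nodes of the normal forms of $s$ and $t'$, including both roots, so that:

- (W1) if a meet carries a point, all its arguments carry the same point;
- (W2) if a join carries a point $x$, then $x\in S^{\perp\perp}$, where $S\neq\emptyset$ is the set of points carried by its arguments;
- (W3) for each variable $p$, the points at leaves $p$ are orthogonal to the points at leaves $p'$;
- (W4) the points at the two roots are not orthogonal.

A *convex witness* is a witness in a Euclidean space, for the relation $\langle x,y\rangle\le1$, such that $x\in\operatorname{co}S$ in (W2).

**Lemma 1** *Given a witness, let $A_p\in\mathcal L(\Omega,\perp)$ contain the points at leaves $p$, and let $A_p^\perp$ contain the points at leaves $p'$. Such sets exist. The root points lie in $s(A)$ and $t(A)^\perp$, respectively, so $s(A)\not\subset t(A)$.*

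*Proof* By (W3), we may take $A_p=S_p^{\perp\perp}$, where $S_p$ is the set of points at leaves $p$. By induction, (W1) and (W2) show that each point lies in the value of its node. Now use (W4). □

The following fact is known [9]. We include the short argument.

**Proposition 1** *One can decide in polynomial time whether a system has a solution in some ortholattice. If it has, then it has a solution in a finite ortholattice.*

*Proof* Replace $0$ by $p\wedge p'$. Let $\Omega$ consist of the subterms of all normal forms in the system, together with their involutes. Let $\preceq$ be the least preorder on $\Omega$ with these properties:

- it contains the required containments and is reversed by $'$;
- each $u\wedge v\in\Omega$ is a greatest lower bound of $u$ and $v$;
- $u\preceq u'$ implies $u\preceq v$ for all $v$.

It is computed by saturation in polynomial time, and it is respected by every solution in an ortholattice.

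Put $u\perp v$ if $u\preceq v'$. Then $\mathcal L(\Omega,\perp)$ is a finite ortholattice. The map $u\mapsto\{v\mid v\preceq u\}=\{u'\}^\perp$ preserves $'$ and the meets in $\Omega$, hence also the joins. It turns exactly the relations $u\preceq v$ into containments. So the system is solvable if and only if $\preceq$ contains none of its forbidden containments. □

## 3 Labelled vectors

In this section $L$ is an ortholattice with $0\ne1$. We build cones by adding one dimension at a time. The use of a new coordinate to realize a join is in the spirit of [23]. Here the inner products must be controlled as well.

**Definition 4** A *stage* is a finite-dimensional subspace $V\subset\ell^2$ with a finite family of *generators* $g\in V$, each having a label $\lambda(g)\in L\setminus\{0\}$. Let $K_a$ be the convex cone generated by the generators with label at most $a$. We require:

- (S1) $\langle g,h\rangle<0$ whenever $\lambda(g)\le\lambda(h)'$;
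- (S2) $K_a\cap K_b=K_{a\wedge b}$ for all $a,b\in L$;
- (S3) some $\varphi\in V$ has positive inner product with every generator.

The zero space, without generators, is a stage. By (O), condition (S1) never applies to $g=h$.

**Lemma 2** *Let $a\ne0$, $y_0\in V\cap K_{a'}^-$ and $\varepsilon>0$. The stage can be extended, by one dimension, with a generator $y\notin V$ of label $a$ such that $\|y-y_0\|<\varepsilon$.*

*Proof* Take a unit vector $e$ orthogonal to $V$, and put $y=y_0-\eta\varphi+\eta e$ with small $\eta>0$. Then (S1) holds. Each vector of a new cone has the form $w+\alpha y$, with $w$ in the old cone and $\alpha\ge0$. Both $w$ and $\alpha$ are determined by the vector, which gives (S2). For (S3), extend the functional $\langle\varphi,\cdot\rangle$ from $V$ by giving it the value $1$ at $y$. □

**Lemma 3** *If $c\not\le d$, the stage can be extended, by two dimensions, with generators $g,h$ of labels $c,d'$ such that $\langle g,h\rangle>0$.*

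*Proof* Add $g$ by Lemma 2, and let $y_0\ne0$ be its component orthogonal to the old space. Since $c\not\le d$, the cone $K_d$ is unchanged. So $y_0\in K_d^-$ and $\langle y_0,g\rangle>0$. Add $h$ close to $y_0$ by Lemma 2. □

**Lemma 4** *Let $x$ be a generator with $\lambda(x)\le a\vee b$, where $a,b\ne0$. The stage can be extended, by one dimension, with generators $y,z$ of labels $a,b$ such that $x=y+z$.*

*Proof* We first find $y_0\in V$ such that
$$\langle y_0,g\rangle<0\quad(\lambda(g)\le a'),\qquad \langle x-y_0,h\rangle<0\quad(\lambda(h)\le b').\tag{1}$$
Suppose that (1) has no solution. By the theorem of the alternative for strict linear inequalities, there are $\alpha_g,\beta_h\ge0$, not all zero, with
$$w=\sum\alpha_gg=\sum\beta_hh,\qquad\langle x,w\rangle\ge0 .$$
By (S3), $w\ne0$. By (S2), $w\in K_{a'\wedge b'}=K_{(a\vee b)'}$. Then (S1) gives $\langle x,w\rangle<0$, a contradiction.

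Take a unit vector $e$ orthogonal to $V$, and put
$$y=y_0+Me,\qquad z=x-y_0-Me .$$
For large $M>0$ we have $\langle y,z\rangle<0$. Together with (1), this gives (S1). For (S3), extend the old functional by giving it the value $\langle\varphi,x\rangle/2$ at $y$.

To check (S2), write a vector of the new cone with index $c$ as $w+\alpha y+\beta z$, with $w$ in the old cone $K_c$. Here $\alpha>0$ requires $a\le c$, and $\beta>0$ requires $b\le c$. If both are positive, then $x\in K_c$, and we can absorb $\min\{\alpha,\beta\}x$ into $w$. So we may assume $\alpha\beta=0$. Then $\alpha$, $\beta$ and $w$ are determined by the vector. Hence a vector in the new cones with indices $c$ and $d$ lies in the new cone with index $c\wedge d$. □

## 4 Containment laws for $R$-evenly convex sets and cones

We first show that the ortholattice axioms are a complete calculus.

**Theorem 1** *For a containment $s\le t$ of length $N$, the following are equivalent:*

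*(i) it holds in every ortholattice;*

*(ii) it holds in $\mathcal R(\mathbb R^n)$ for every $n$;*

*(iii) it holds in $\mathcal C(\mathbb R^n)$ for every $n$;*

*(iv) it holds in $\mathcal R(\mathbb R^N)$;*

*(v) it holds in $\mathcal C(\mathbb R^N)$.*

*These conditions can be tested in polynomial time.*

*Proof* Clearly (i) implies (ii) and (iii), which imply (iv) and (v), respectively. Suppose that $s\le t$ fails for some assignment in an ortholattice $L$. Write $[u]\in L$ for the value of a term $u$, and use binary normal forms.

Starting from the zero stage, Lemma 3 gives generators with labels $[s]$ and $[t']$ and positive inner product. Attach them to the roots. We descend the two trees, keeping the label of the generator at a node $u$ below $[u]$.

At a meet, pass the generator to both arguments. At a join with one argument of value $0$, pass it to the other argument only. At any other join, split it by Lemma 4. The two trees have at most $N-2$ joins, so the final stage has dimension at most $N$.

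By (S1), points at leaves $p$ and $p'$ have negative inner product. After multiplying all points by a large constant, these inner products are less than $-1$. The root points still have positive inner product. The members of $\mathcal R$ and of $\mathcal C$ are closed under addition, so (W2) holds for both relations. By Lemma 1, both (iv) and (v) fail.

The last assertion follows from Proposition 1. □

In infinite dimension the construction can be continued indefinitely, and it gives a representation theorem.

**Theorem 2** *For every countable ortholattice $L$ with $0\ne1$, there is an injective map $L\to\mathcal C(\ell^2)$ that preserves $\wedge$, $\vee$ and $'$.*

*Proof* We build an increasing sequence of stages that carries out the following tasks.

(a) For each pair $c\not\le d$, apply Lemma 3.

(b) For each generator $x$ and all $a,b\ne0$ with $\lambda(x)\le a\vee b$, apply Lemma 4.

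(c) For each $a\ne1$, each $k\in\mathbb N$, and each $x$ in a countable dense subset of the space of a stage, let $p$ be the projection of $x$ onto the current cone $K_a$. Since $x-p\in K_a^-$, Lemma 2 lets us add a generator $y$ of label $a'$ with $\|x-p-y\|<1/k$.

Each stage creates countably many tasks, so a diagonal enumeration carries out all of them. Let $E$ be the closure of the union of the spaces. It is separable and infinite-dimensional, hence isometric to $\ell^2$. Let $C_a\subset E$ be the closure of the union of the cones $K_a$. The map $a\mapsto C_a$ is monotone, and by (b) it preserves joins.

By (S1), $C_{a'}\subset C_a^-$, with polars taken in $E$. To prove the reverse inclusion, let $a\ne1$ and $w\in C_a^-$. Choose a task (c) with $\|x-w\|<1/k$. Since $\langle p,x-p\rangle=0$ and $\langle p,w\rangle\le0$,
$$\|p\|^2=\langle p,x\rangle\le\|p\|/k .$$
Thus $\|w-y\|<3/k$, and letting $k\to\infty$ gives $w\in C_{a'}$. For $a=0$ this says $C_1=E$. Hence $C_1^-=C_0$ as well.

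The map therefore preserves $'$ and joins, and so it preserves meets. If $c\not\le d$, task (a) gives $g\in C_c$ and $h\in C_d^-$ with $\langle g,h\rangle>0$. So $C_c\not\subset C_d$, and the map is injective. □

**Corollary 1** *A system has a solution in $\mathcal C(\ell^2)$ if and only if it has one in an ortholattice with $0\ne1$. This can be decided in polynomial time.*

*Proof* Add the condition $0'\not\le0$, and combine Proposition 1 with Theorem 2. □

## 5 Containment laws for convex bodies and $H$-evenly convex sets

We begin with a finite test and with the relation between $\mathcal P$ and $\mathcal H$.

**Theorem 3** *For a containment $s\le t$ of length $N$, the following are equivalent:*

*(i) it holds for convex bodies in every dimension;*

*(ii) it holds for full-dimensional polytopes in $\mathbb R^{N+1}$ that are symmetric about $0$;*

*(iii) there is no convex witness against it.*

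*These conditions can be tested in polynomial space.*

*Proof* Clearly (i) implies (ii). If (i) fails, choose $x\in s(A)$ and $y\in t(A)^\circ$ with $\langle x,y\rangle>1$. Joins of convex bodies are convex hulls, so descending the trees gives a convex witness. Thus (iii) implies (i).

All points of a convex witness lie in the span of the points at its leaves. So a convex witness can be placed in $\mathbb R^N$. Apply the affine map $x\mapsto(\sqrt\varepsilon\,x,\sqrt{1-\varepsilon})$, which changes $\langle x,y\rangle$ into $1+\varepsilon(\langle x,y\rangle-1)$. For small $\varepsilon>0$ we get a convex witness in which the inner products in (W3) lie in $[-1,1]$. Let $A_p$ be the convex hull of the points at leaves $p$, their negatives, and a small cube centered at $0$. Lemma 1 shows that (ii) fails.

The existence of a convex witness in $\mathbb R^N$ is an existential sentence of polynomial size over the reals. Such sentences are decidable in polynomial space [4]. □

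**Proposition 2** *If $s\le t$ holds in $\mathcal P(\mathbb R^n)$, then $s(A)\subset\operatorname{cl}t(A)$ for all assignments $A$ in $\mathcal H(\mathbb R^n)$. If there is a convex witness against $s\le t$, this inclusion fails for some $n$ and some $A$.*

*Proof* By induction on the normal form, the value of a term at $(A_p)$ in $\mathcal H$ is contained in its value at $(\operatorname{cl}A_p)$ in $\mathcal P$. Apply this to $s$ and $t'$. We get $\langle x,y\rangle\le1$ for $x\in s(A)$ and $y\in t(A)^H$. Hence $\alpha x\in t(A)^{HH}=t(A)$ for $0\le\alpha<1$, which proves the first assertion.

For the second, multiply a convex witness by a number slightly less than $1$. This gives a witness for $\mathcal H$ whose root points have inner product greater than $1$. Apply Lemma 1. □

We now construct laws that do not follow from (K). A *quartet* $a_1a_2|a_3a_4$ consists of four distinct elements divided into two pairs. Let $G$ be a nonempty finite family of quartets, and let $\Sigma$ be the set of the $n$ elements occurring in it.

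A family of subsets of $\Sigma$ is *laminar* if any two members are nested or disjoint. We call $G$ *compatible* if there is a laminar family that contains, for each quartet of $G$, a set meeting its four elements in exactly one of its two pairs. Equivalently, there is a tree with leaves labelled by $\Sigma$ in which the two pairs of each quartet are separated by an edge. Steel [19] proved that compatibility is NP-complete. For example, $\{12|34,\ 13|24\}$ is incompatible.

Put
$$\kappa=4n+1,\qquad k=4|G|\kappa^2,\qquad J=\Sigma\times\{1,\dots,k\}.$$
For $g\in G$, let $J_g$ consist of the $j\in J$ whose first coordinate occurs in $g$. Let $I=\{(g,j)\mid g\in G,\ j\in J_g\}$. For $(g,j)\in I$, let $N(g,j)$ consist of the $2k$ members of $J_g$ whose first coordinate lies in the pair of $g$ opposite to that of $j$. Note that $l\in N(g,j)$ if and only if $j\in N(g,l)$.

We use variables $r$, $w$ and $p_j,q_j,z_j$ for $j\in J$. Put $\sigma=w\wedge w'$, and define
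$$
\begin{aligned}
t_j&=z_j\wedge\big((\sigma\wedge p_j)\vee q_j\big),\\
y_{g,j}&=\Big[(\sigma\wedge z_j')\vee\Big(q_j'\wedge\bigwedge_{l\in N(g,j)}p_l'\Big)\Big]\wedge\bigwedge_{l\in J_g}p_l'\wedge\bigwedge_{l\in J_g\setminus\{j\}}q_l',\\
s_g&=\Big(\bigwedge_{l\in J_g}z_l'\Big)\vee\bigvee_{j\in J_g}y_{g,j}.
\end{aligned}
$$
Let $\Lambda_G$ be the containment
$$r\wedge\bigwedge_{g\in G}s_g\ \le\ \bigvee_{j\in J}(r\wedge t_j').\tag{2}$$
It can be written down in polynomial time.

**Theorem 4** *The following statements hold.*

*(i) If $G$ is incompatible, then $\Lambda_G$ holds in $\mathcal P(E)$ for every Hilbert space $E$.*

*(ii) If $G$ is compatible, there is a convex witness against $\Lambda_G$.*

*(iii) For every $G$, the containment $\Lambda_G$ fails in a finite involution lattice that satisfies (K).*

The proof uses homogeneous coordinates. For $x\in E$ put $\hat x=(x,1)$, and for $A\subset E$ put $\hat A=\{\alpha\hat x\mid\alpha\ge0,\ x\in A\}$. We call the last coordinate the *height*, and define
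$$m\big((x,\alpha),(y,\beta)\big)=\alpha\beta-\langle x,y\rangle .$$
This bilinear form is nonnegative on $\hat A\times\widehat{A^\circ}$, and in particular on $\hat{\mathbb B}\times\hat{\mathbb B}$. A real $I\times J$ matrix $M$ is *dominant* if
$$M_{(g,j),j}>\sum_{l\in N(g,j)}M_{(g,l),j}\qquad\text{for all }(g,j)\in I.\tag{3}$$

**Lemma 5** *If $\Lambda_G$ fails in $\mathcal P(E)$, there are vectors $O_i,F_j\in\hat{\mathbb B}$, for $i\in I$ and $j\in J$, such that the matrix $(m(O_i,F_j))$ is dominant.*

*Proof* We identify terms with their values. Note that $\sigma\subset\mathbb B$. Let $x$ lie in the left side of (2) but not in the right side. Since $x\in r$, for each $j$ there is $\zeta_j\in t_j$ with $\langle x,\zeta_j\rangle>1$.

Approximate $x\in s_g$ by a convex combination of a point of $\bigwedge_{l\in J_g}z_l'$ and a point $x_g\in\bigvee_jy_{g,j}$. The first point has inner product at most $1$ with $\zeta_j$ for $j\in J_g$. So, if the approximations are close enough, there is $\delta>0$ with
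$$m(\hat x_g,\hat\zeta_j)<-\delta\qquad\text{for all }(g,j)\in I .$$
We make three further approximations, in the following order.

1. Choose $F_j\in\widehat{\sigma\wedge p_j}$ and $Q_j\in\widehat{q_j}$ so that $Z_j=F_j+Q_j$ has height $1$, $\|Z_j-\hat\zeta_j\|<\delta/2$, and $m(\hat x_g,Z_j)<-\delta$ whenever $j\in J_g$.
2. Choose $Y_i\in\widehat{y_i}$ so that $X_g=\sum_{j\in J_g}Y_{g,j}$ has height $1$ and $m(X_g,Z_j)<-\delta$ for $j\in J_g$.
3. Choose $O_i$ and $P_i$ in the cones over the first and second arguments of the join in $y_i$, so that $O_i+P_i$ has the height of $Y_i$ and is close to $Y_i$.

Below, $o(1)$ tends to zero with the errors in step 3.

Fix $i=(g,j)$. The vector $O_i$ has height at most $1$ and lies over $\mathbb B\cap z_j^\circ$. Hence $m(O_i,Z_j)\ge-\delta/2$. The definitions of the terms give $m(P_i,Q_j)\ge0$, and $m(Y_{g,l},Q_j)\ge0$ for $l\ne j$. Therefore
$$
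\begin{aligned}
m(O_i,F_j)&\ge-\delta/2-m(O_i,Q_j)\\
&\ge-\delta/2-m(X_g,Q_j)-o(1)\\
&\ge\delta/2+m(X_g,F_j)-o(1).
\end{aligned}
$$
Moreover, $m(Y_{g,l},F_j)\ge0$ for all $l\in J_g$, and $m(P_{g,l},F_j)\ge0$ for $l\in N(g,j)$. So
$$m(X_g,F_j)\ge\sum_{l\in N(g,j)}m(O_{g,l},F_j)-o(1).$$
If the errors in step 3 are small, (3) follows. □

The next lemma is a form of the approximation of hyperbolic spaces by trees [8].

**Lemma 6** *If $O_i,F_j\in\hat{\mathbb B}$ and $(m(O_i,F_j))$ is dominant, then $G$ is compatible.*

*Proof* For each $a\in\Sigma$, choose $j(a)\in\{a\}\times\{1,\dots,k\}$ uniformly and independently. Write $F_a=F_{j(a)}$. For $g=a_1a_2|a_3a_4$ put
$$U_g=O_{g,j(a_1)}+O_{g,j(a_2)},\qquad V_g=O_{g,j(a_3)}+O_{g,j(a_4)} .$$
All values of $m$ occurring here are nonnegative. Given $j(a_1)$, condition (3) shows that the expectation of $m(V_g,F_{a_1})$ is less than $m(O_{g,j(a_1)},F_{a_1})/k$. By Markov's inequality,
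$$\Pr\big[\kappa^2m(V_g,F_{a_1})\ge m(U_g,F_{a_1})\big]<\kappa^2/k .$$
The same estimate applies to $a_2$, and with $U_g,V_g$ exchanged to $a_3,a_4$. Since $k=4|G|\kappa^2$, there is a choice such that, for every $g$,
$$
\begin{aligned}
\kappa^2m(V_g,F_a)&<m(U_g,F_a)\qquad(a=a_1,a_2),\\
\kappa^2m(U_g,F_a)&<m(V_g,F_a)\qquad(a=a_3,a_4).
\end{aligned}\tag{4}
$$
In particular, all these vectors are nonzero. Let $f_a\in\mathbb B$ be the point over which $F_a$ lies.

The function $\rho(x,y)=\sqrt{1-\langle x,y\rangle}$ satisfies the triangle inequality on $\mathbb B$. To see this, complete three given points to unit vectors, using a separate new coordinate for each. Then $\sqrt2\rho$ gives their mutual distances.

Fix $g$, and write $U_g=\alpha\hat u$, $V_g=\beta\hat v$. By symmetry we may assume $\theta=\sqrt{\alpha/\beta}\le1$. Put $R=\theta\rho(u,v)$. For $a=a_1,a_2$, (4) gives
$$\kappa\rho(v,f_a)<\theta\rho(u,f_a)\le R+\rho(v,f_a),$$
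so $\rho(v,f_a)<R/(4n)$. For $a=a_3,a_4$, it gives
$$\rho(v,f_a)>\theta\rho(u,f_a)\ge R-\rho(v,f_a),$$
so $\rho(v,f_a)>R/2$.

Join distinct $a,b\in\Sigma$ by an edge if $\rho(f_a,f_b)<R/(2n)$. The component of $a_1$ contains $a_2$. Each of its members $a$ satisfies
$$\rho(v,f_a)<\frac R{4n}+\frac{(n-1)R}{2n}<\frac R2,$$
so it contains neither $a_3$ nor $a_4$. Components of such graphs, taken over all thresholds, form a laminar family. Hence $G$ is compatible. □

**Lemma 7** *If $G$ is compatible, there are nonzero vectors $O_i,F_j$, lying over the open unit ball of a Euclidean space, such that $(m(O_i,F_j))$ is dominant.*

*Proof* Take a laminar family of nonempty sets showing compatibility, and add $\Sigma$ to it. For a member $C$, let $h(C)$ be the number of members strictly containing $C$. Take orthonormal vectors $e_C$ and $0<\varepsilon<(2k)^{-2}$. For nonempty $S\subset\Sigma$ put
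$$f_S=\sum_{S\subset C\ne\Sigma}\big(\varepsilon^{h(C)-1}-\varepsilon^{h(C)}\big)^{1/2}e_C ,$$
where $C$ runs over the family. The inner products telescope:
$$1-\langle f_S,f_{S'}\rangle=\varepsilon^{h(C)},$$
where $C$ is the smallest member containing $S\cup S'$. In particular, $\|f_S\|<1$.

Put $F_j=\widehat{f_{\{a\}}}$, where $a$ is the first coordinate of $j$. For $g\in G$, choose a member $C$ that separates its pairs, and let $h=h(C)$. Put $O_{g,j}=\varepsilon^{h-1/2}\hat0$ if the first coordinate of $j$ lies in $C$, and $O_{g,j}=\widehat{f_C}$ otherwise.

In the first case, the two sides of (3) are $\varepsilon^{h-1/2}$ and $2k\varepsilon^h$. In the second, the left side is at least $\varepsilon^{h-1}$ and the right side is $2k\varepsilon^{h-1/2}$. □

*Proof of Theorem 4* Part (i) follows from Lemmas 5 and 6. For the other parts, let $M$ be a dominant matrix with positive entries. Such a matrix always exists, since the entries $M_{(g,j),j}$ can be taken large.

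Consider a vector space with basis $X,O_i,P_i$, called the *left side*, and another with basis $\Xi,F_l,Q_l$, called the *right side*. Define a bilinear pairing $\mu$ between them. For $i=(g,j)$ put
$$
\begin{aligned}
&\mu(O_i,F_l)=M_{il}\quad(l\in J),&&\mu(O_i,Q_j)=-M_{ij},\\
&\mu(P_i,F_l)=-M_{il}\quad(l\in J_g\setminus N(g,j)),&&\mu(X,\Xi)=\mu(X,Q_l)=-\delta\quad(l\in J).
\end{aligned}
$$
All other pairs of basis vectors have value $0$. Here $\delta>0$ is smaller than every difference between the two sides of (3). Define $Y_i,D_g,Z_l,R_l$ by
$$Y_i=O_i+P_i,\quad X=D_g+\sum_{j\in J_g}Y_{g,j},\quad Z_l=F_l+Q_l,\quad \Xi=R_l+Z_l .\tag{5}$$

Attach $X$ to the left side of (2). Attach $\Xi$ to $\bigwedge_l(r'\vee t_l)$, which is the involute of its right side. Pass vectors through meets, and split them at joins according to (5). Thus:

- $D_g$ goes to $\bigwedge_{l\in J_g} z_l'$, and $Y_i$ goes to $y_i$;
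- $O_i$ and $P_i$ go to the two arguments of the join in $y_i$;
- $R_l$ goes to $r'$, and $Z_l$ goes to $t_l$;
- $F_l$ and $Q_l$ go to the two arguments of the join in $t_l$.

The leaves $w$ and $w'$ carry only the vectors $O_i$ and $F_l$, which we call *small*. For every other variable, the pairs in (W3) have nonnegative $\mu$. Indeed, for $i=(g,j)$ we have
$$
\begin{array}{ll}
r:&\mu(X,R_l)=0;\\
z:&\mu(O_i,Z_j)=0,\quad\mu(D_g,Z_j)=-\delta+M_{ij}-\sum_{l\in N(g,j)}M_{(g,l),j}>0;\\
q:&\mu(P_i,Q_j)=0,\quad\mu(Y_i,Q_l)=0\ \ (l\ne j);\\
p:&\mu(P_i,F_l)=0\ \ (l\in N(g,j)),\quad\mu(Y_i,F_l)\in\{0,M_{il}\}\ \ (l\in J_g).
\end{array}
$$
At the roots, $\mu(X,\Xi)<0$.

To prove (iii), let $\Omega$ be the finite set of vectors named in (5). Declare two vectors on opposite sides orthogonal if $\mu\ge0$. Declare two vectors on the same side, possibly equal, orthogonal if both are small. The self-orthogonal points are the small ones. They are mutually orthogonal because $M$ is positive, so $\mathcal L(\Omega,\perp)$ satisfies (K).

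Consider one of the sums in (5). A point on the opposite side that is orthogonal to all summands is orthogonal to the sum. No point on the same side is orthogonal to all summands, since at least one summand is not small. Hence (W2) holds, and Lemma 1 gives (iii).

To prove (ii), take $M=(m(O_i,F_l))$ from Lemma 7. We realize $\mu$ by the form $m$. Call the first component of a vector in $E\times\mathbb R$ its spatial part. Add to the spatial part of each small vector a small multiple of its own new coordinate vector. This leaves $M$ unchanged and keeps the vectors over the open unit ball. It also makes their spatial parts linearly independent.

Now choose the vectors $Q_l$, then $\Xi$, then the $P_i$, and finally $X$. At each step, the vectors already chosen on the opposite side have independent spatial parts. We can therefore prescribe the values of $m$ against them, together with any positive height. We give the new vector its own new coordinate to preserve independence. Take the heights of $\Xi$ and $X$ so large that all $R_l$ and $D_g$ have positive height.

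Divide each vector by its height. The sums in (5) become convex combinations. The inequality $m\ge0$ becomes $\langle x,y\rangle\le1$, and the small points lie in the unit ball. We obtain a convex witness. □

**Corollary 2** *Consider any one of the following properties of a containment $s\le t$:*

*(a) it holds for convex bodies in every dimension;*

*(b) it holds in $\mathcal P(E)$ for every Hilbert space $E$;*

*(c) $s(A)\subset\operatorname{cl}t(A)$ for all assignments $A$ in $\mathcal H(\mathbb R^n)$ and all $n$.*

*Deciding this property is coNP-hard. Some containment has all three properties but does not follow from the axioms of involution lattices and (K).*

*Proof* By Theorems 3 and 4 and Proposition 2, $\Lambda_G$ has each property exactly when $G$ is incompatible. Apply Steel's theorem. For the last assertion, take $G=\{12|34,\ 13|24\}$ and use Theorem 4(iii). □

## 6 Containments under premises

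In this section $\mathcal L$ denotes one of the following lattices:

- $\mathcal P(E)$, with $\dim E\ge4$;
- $\mathcal H(\mathbb R^n)$ or $\mathcal C(\mathbb R^n)$, with $n\ge4$.

The least element is $0=\{0\}$. A property is *definable* if it is expressed by a system with auxiliary variables. All lines below pass through the origin.

**Lemma 8** *The property "$\ell$ is a line" is definable in $\mathcal L$. In $\mathcal P(E)$, the defining system does not depend on $E$.*

*Proof* In $\mathcal P(E)$, use the conditions
$$
\begin{gathered}
b=b',\qquad k_i'\ne0,\qquad k_i\wedge k_i'=0\quad(i=1,2),\\
(k_1\wedge b)\vee(k_2\wedge b)=b,\qquad\ell'=k_1\wedge k_2,\qquad\ell\wedge\ell'=0 .
\end{gathered}
$$
For a line $\ell$, they are satisfied by $b=\mathbb B$ and the two closed halfspaces bounded by $\ell'$.

Conversely, $b=b'$ forces $b=\mathbb B$. Every unit vector $x$ lies in $k_1\cup k_2$. Otherwise $\langle x,\cdot\rangle$ would have supremum less than $1$ on the closed set $(k_1\cup k_2)\cap\mathbb B$, whose closed convex hull is $\mathbb B$.

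The nonzero points of $k_i'$ lie outside $k_i$ and come arbitrarily close to $0$. By separation, there are unit vectors $\nu_{i,j}$ with $\langle\nu_{i,j},\cdot\rangle\le1/j$ on $k_i$. If $\nu_{1,j}+\nu_{2,l}\ne0$, the unit vector in its direction lies in $k_1$ or $k_2$. Hence, in all cases,
$$\|\nu_{1,j}+\nu_{2,l}\|\le2\max\{1/j,1/l\}.$$
So the two sequences converge to opposite unit vectors $\nu$ and $-\nu$.

Thus $k_1$ and $k_2$ lie in opposite closed halfspaces, and each contains the corresponding half of $\mathbb B$. Consequently $\ell'$ lies in the hyperplane orthogonal to $\nu$ and contains its unit ball. It follows that $\mathbb R\nu\subset\ell$. For $v\in\ell$, the component of $v$ in that hyperplane belongs to $\ell$ and has norm at most $1$. It lies in $\ell\wedge\ell'$ and therefore vanishes. Hence $\ell=\mathbb R\nu$.

In $\mathcal H(\mathbb R^n)$ or $\mathcal C(\mathbb R^n)$, take variables $r_1,\dots,r_{2n}$ with
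$$r_i\ne0,\qquad r_i\wedge r_i'=0,\qquad r_i\le r_j'\quad(i\ne j).$$
Each $r_i$ is unbounded, since otherwise $r_i'$ would be a neighborhood of $0$. So $\operatorname{cl}r_i$ contains a ray $\mathbb R_+v_i$ with $\|v_i\|=1$. We have $\langle v_j,\cdot\rangle\le0$ on $\operatorname{cl}r_i$ for $j\ne i$.

Any $2n$ unit vectors in $\mathbb R^n$ with pairwise nonpositive inner products form an orthonormal basis together with its negative [17]. It follows that $r_i=\mathbb R_+v_i$. For $j\ge3$ add the conditions
$$0\ne y_j\le r_1\vee r_j,\qquad y_j\wedge r_1=y_j\wedge r_j=0 .$$
They can be met exactly when $v_j\ne-v_1$. They therefore force $v_2=-v_1$, and $\ell=r_1\vee r_2$ defines precisely the lines. □

On finite-dimensional subspaces, the lattice operations of $\mathcal L$ are intersection and sum. By Lemma 8, a system can require five lines to form a projective frame of a four-dimensional subspace. We identify that subspace with $\mathbb R^4$ by means of the frame, and represent $u\in\mathbb R$ by the line $\mathbb R(1,u,0,0)$.

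The von Staudt constructions [18, Ch. 5] use only intersections and sums of subspaces. They define addition and multiplication of represented numbers. They also define every rational subspace, and the line $\ell_u=\mathbb R(1,u,u^2,0)$ associated with $u$.

We next detect integers by contact between a curve and a convex polygon. A related idea appears in [10].

**Lemma 9** *Relative to the frame, the property $u\in\mathbb Z$ is definable in $\mathcal L$.*

*Proof* Let $V=\mathbb R^3\times\{0\}$, with coordinates $x_0,x_1,x_2$, and let $\Pi\subset V$ be the plane $x_2=x_1$. The linear map
$$T(x_0,x_1,x_2)=(x_0,\ x_1+x_0,\ x_2+2x_1+x_0)$$
sends $(1,u,u^2)$ to $(1,u+1,(u+1)^2)$.

Both $T$ and $T^{-1}$ are products of two rational maps of the form $x\mapsto x+\alpha(x)v$, where $\alpha$ is linear and $\alpha(v)=0$. Each such map is a product of two projections between hyperplanes of $\mathbb R^4$. The first goes from $V$ to $\{(x,\alpha(x))\}$ along the last coordinate axis. The second returns to $V$ along $\mathbb R(-v,1)$.

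Let $\pi$ be a projection from a hyperplane $W_1$ to a hyperplane $W_2$, along a line $\ell$ contained in neither. For $X\in\mathcal L$ with $X\subset W_1$,
$$(X\vee\ell)\wedge W_2\supset\tfrac12\pi(X).$$
If $X$ is a closed cone, the left side equals $\pi(X)$. Composing these expressions gives terms $\tau_\pm(X)$ that contain $2^{-4}T^{\pm1}X$ for $X\subset V$, and equal $T^{\pm1}X$ for closed cones.

Consider the conditions
$$X,Y\le V,\quad X\wedge\ell_u\ne0,\quad\tau_\pm(X)\le X,\quad Y\ne0,\quad Y\wedge(X\vee\Pi)=0 .\tag{6}$$
If $u\in\mathbb Z$, let $X$ be the closed convex cone generated by the points $(1,j,j^2)$, $j\in\mathbb Z$. It is invariant under $T^{\pm1}$ and lies in $\{x_2\ge x_1\}$. Together with $Y=\mathbb R_+(0,1,0)$, it satisfies (6).

Suppose that (6) holds and $u\notin\mathbb Z$. Then $X$ contains nonzero multiples, all of the same sign, of the points $(1,u+j,(u+j)^2)$, $j\in\mathbb Z$. The numbers $(u+j)^2-(u+j)$ take both signs. So $X$ has points strictly on both sides of $\Pi$, and $X\vee\Pi$ is a neighborhood of $0$ in $V$. This contradicts the conditions on $Y$. □

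**Theorem 5** *Let $\mathcal L$ be $\mathcal P(E)$ with $\dim E\ge4$, or $\mathcal H(\mathbb R^n)$ or $\mathcal C(\mathbb R^n)$ with $n\ge4$. No algorithm decides whether a system has a solution in $\mathcal L$, and the unsolvable systems are not recursively enumerable. For $\mathcal P$, the same is true when the space may be chosen freely among all Euclidean spaces, or among all Hilbert spaces.*

*Proof* Given a polynomial with integer coefficients, introduce a frame and represent its unknowns by lines. Require the unknowns to be integers by Lemma 9, and express the vanishing of the polynomial by von Staudt constructions. The resulting system is solvable in $\mathcal L$ exactly when the polynomial has an integer zero.

For $\mathcal P$ the system is independent of $E$, and it has no solution when $\dim E<4$. The polynomials without integer zeros are not recursively enumerable [15], which proves all the assertions. □

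## 7 Discussion

Table 1 places the results beside earlier ones. In the fourth column, "laws" are containments without premises.

**Table 1** Calculi of set containments

| No. | Ref. | Sets | Question | Answer |
|---|---|---|---|---|
| 1 | [23] | Convex sets, no conjugation, arbitrary dimension | Representable lattices | All |
| 2 | [5] | Closed subspaces of complex Hilbert spaces | Deduction from premises | Undecidable |
| 3 | Thm. 1 | $\mathcal R(\mathbb R^n)$ or $\mathcal C(\mathbb R^n)$, all $n$ | Laws | Ortholattice laws; polynomial time |
| 4 | Thm. 2, Cor. 1 | $\mathcal C(\ell^2)$ | Systems | As in nontrivial ortholattices; polynomial time |
| 5 | Thm. 3, Cor. 2 | Convex bodies, all $n$ | Laws | (K) incomplete; coNP-hard; in PSPACE |
| 6 | Cor. 2 | $\mathcal H(\mathbb R^n)$, all $n$ | Laws up to closure | (K) incomplete; coNP-hard |
| 7 | Thm. 5 | $\mathcal P(E)$, $\dim E\ge4$; $\mathcal H(\mathbb R^n)$ or $\mathcal C(\mathbb R^n)$, fixed $n\ge4$ | Systems | Undecidable |

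The difference between Nos. 3 and 5 comes from the self-orthogonal points. For cones, Lemma 4 may split a vector into arbitrarily long pieces. For polarity, pieces belonging to $A\cap A^\circ$ must stay in the unit ball. Their inner products then obey metric restrictions, and Lemma 6 turns these restrictions into new laws.

The characterizations in [20] use the rules common to all involution lattices. For the $R$-quasiconjugate, adding (O) gives a complete calculus of dimension-free laws. For the $H$-quasiconjugate up to closure, adding (K) does not. Indeed, unless $\mathrm{NP}=\mathrm{coNP}$, no sound and complete calculus for those laws has proofs of polynomial length that can be checked in polynomial time.

Three questions are not settled here. We do not know whether the laws of convex bodies have a finite axiomatization. We do not know whether the closure can be removed in Corollary 2(c). Finally, Corollary 1 and Theorem 5 leave open the solvability of systems of cones in a finite but unspecified dimension.
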